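# THE CYCLE NUMBER OF A PROBABILITY-ONE HOMOTOPY FOR ANALYTIC MIN–MAX EQUATIONS AND MIXED COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homotopy of Billups and Watson uses smoothed Fischer–Burmeister functions whose smoothing parameter vanishes linearly as $\lambda\uparrow1$. For analytic data, the approach of its zero curve to a solution is described by a power series in $(1-\lambda)^{1/c}$. The square roots in the smoother can force the cycle number $c$ to be at least $2^{n-1}$ for a linear problem in $n$ variables. It is shown that for almost every starting point they contribute nothing: whenever the curve reaches a solution, $c$ is a cycle number of the classical homotopy for a row-scaled smooth piece of the problem. For such starting points, a polynomial mixed complementarity problem with degrees at most $d_i\ge1$ has $c\le d_1\cdots d_n$, and this bound is sharp. In particular, for linear problems the curve is analytic and transversal at $\lambda=1$, with no assumption on the matrix or on the solution reached. The same holds for analytic problems under a piecewise error bound. A corrector-free end game is given that converges locally R-quadratically when $c$ is known.

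**Key words.** homotopy methods, complementarity problems, smoothing, cycle number, end game, nonisolated solutions.

**AMS subject classifications.** 65H20, 90C33, 32B20

## 1. Introduction.

The last stage of a homotopy algorithm depends on the shape of the zero curve near $\lambda=1$. Billups and Watson [2] extended probability-one homotopies [3] to nonsmooth equations and mixed complementarity problems by coupling a smoothing parameter to $\lambda$. Their end game extrapolates the curve to $\lambda=1$ and then switches to a generalized Newton method. Its justification assumes strongly regular solutions, which excludes even a linear program with two optimal points.

This paper asks how the curve ends when no regularity is assumed, and how much of its singularity is caused by the smoother. The natural measure is the *cycle number*, the least $c$ for which $x$ is a power series in $(1-\lambda)^{1/c}$. The smoother introduces up to $2n$ square roots, whose arguments can vanish at a degenerate solution. Example 5.1 shows that these can double the cycle number again and again.

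The main result, Theorem 3.5, is that a random starting point removes this effect entirely. For analytic data and almost every starting point, the only cycle numbers that occur are those of the classical homotopy applied to row-scaled smooth pieces of the problem. This gives a sharp Bézout bound for polynomial data, and hence $c=1$ for all linear problems. The same method gives $c=1$ under a piecewise error bound. For monotone problems the ordinary error bound suffices, provided the starting point satisfies the feasibility condition of [2]. Without monotonicity it does not.

The closest earlier result on paths is due to Stoer and Wechs [16]. They proved that interior-point paths of *sufficient* linear complementarity problems are analytic in the square root of the path parameter. The linear case treated here is a counterpart for arbitrary matrices and generic starting points. Ramification of weighted central paths in semidefinite optimization is studied in [11]. Cycle numbers and fractional power series end games for smooth systems go back to Morgan, Sommese, and Wampler [12]; see also [15], and [4, 10] for recent developments. Under a piecewise error bound, the LP-Newton and constrained Levenberg–Marquardt methods converge quadratically to nonisolated solutions [6, 8]. They need less smoothness than is assumed here, but solve a linear or quadratic program at each step. In that situation the end game below solves one linear system per step. Its higher order version needs no error bound at all.

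Section 2 collects background material. Section 3 analyzes the cycle number and the end game for general min–max equations, and Section 4 treats mixed complementarity problems. Section 5 gives examples showing that the results are sharp, and Section 6 concludes.

## 2. Background.

### 2.1. Notation.

The norm is Euclidean, $e$ is the vector of ones, and $\overline{\mathbb R}:=[-\infty,\infty]$. Analytic means real analytic, and null means of Lebesgue measure zero. An analytic function on a connected open set either vanishes identically or has a null zero set. Throughout, $\alpha>0$ is fixed, and
$$\sigma:=1-\lambda,\qquad \mu:=\alpha\sigma .$$

### 2.2. Min–max equations and their smoothers.

The smoother used in [2] for the Fischer–Burmeister function [7] is
$$\phi_\mu(A,B):=A+B-\sqrt{A^2+B^2+\mu^2}.$$
For $\mu>0$, squaring shows that
$$\phi_\mu(A,B)=s\iff A>s,\quad B>s,\quad 2(A-s)(B-s)=s^2+\mu^2. \tag{2.1}$$

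A *formula* $\Psi_i(\xi;\mu)$ is an expression built from variables $\xi_1,\dots,\xi_N$ by finitely many negations and applications of $\phi_\mu$. It is Lipschitz continuous and positively homogeneous in $(\xi,\mu)$. Let $\Omega\subset\mathbb R^n$ be open, let $g:\Omega\to\mathbb R^N$ be **analytic**, and put
$$F_i^\mu(x):=\Psi_i(g(x);\mu)\quad(i=1,\dots,n),\qquad F:=F^0. \tag{2.2}$$
These assumptions hold throughout the paper.

Since $\phi_0(A,B)$ has the sign of $\min(A,B)$, every system built from analytic functions by minima and maxima can be written as $F(x)=0$. This includes all continuous piecewise affine systems [13]. A *piece* of $F$ is a map $P=(g_{j_1},\dots,g_{j_n})$ such that $\xi_{j_i}$ occurs in $\Psi_i$ for each $i$.

**LEMMA 2.1.** *Every formula $\Psi_i(\cdot\,;\alpha)$ has the following properties.*

1. *It extends continuously to a map $\overline{\mathbb R}^N\to\overline{\mathbb R}$. When some arguments are fixed at infinite values, it is either identically $+\infty$, identically $-\infty$, or an analytic function of the remaining real arguments. In the last case, at least one variable occurring in it is finite.*
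2. *If each $\xi_j(t)$ is a convergent real Laurent series with at most a pole at $0$, then so is $\Psi_i(\xi(t);\alpha)$, for small $t>0$.*

*Proof.* By induction it suffices to consider $\phi_\alpha$. This function is symmetric, increasing in each argument, and at most $\min(A,B)$. Also $\phi_\alpha(A,A)\to\infty$ and $\phi_\alpha(A,B)\to B$ as $A\to\infty$, the latter locally uniformly in $B$. Thus $\phi_\alpha(\infty,B):=B$ and $\phi_\alpha(-\infty,B):=-\infty$ define the required extension. For the second statement, $A(t)^2+B(t)^2+\alpha^2=t^{-2k}f(t)$ for an integer $k\ge0$ and an analytic $f$ with $f(0)>0$. Its square root is $t^{-k}\sqrt{f(t)}$. □

### 2.3. The homotopy map and its ends.

The homotopy of [2] is
$$\rho_a(\lambda,x):=\lambda F^{\mu}(x)+(1-\lambda)(x-a),\qquad(\lambda,x)\in[0,1)\times\Omega .$$
By homogeneity, $\rho_a=\sigma(H-a)$, where
$$H(\sigma,x):=x+(1-\sigma)\,\Psi\big(g(x)/\sigma;\alpha\big). \tag{2.3}$$
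For $a\in\Omega$, let $\gamma_a$ be the component of $\rho_a^{-1}(\{0\})$ containing $(0,a)$. It *reaches* $\bar x\in\Omega$ if $(1,\bar x)$ is in its closure.

**DEFINITION 2.2.** *An* end at $a$ *is a convergent series*
$$x(\sigma)=\bar x+\sum_{k\ge1}v^k\sigma^{k/c},\qquad \bar x\in\Omega,\quad v^k\in\mathbb R^n,$$
*that satisfies $\rho_a(1-\sigma,x(\sigma))=0$ for small $\sigma>0$. Its* cycle number *is the least positive integer $c$ for which it has this form.*

Cycle number one means that $x$ extends analytically in $\lambda$ across $\lambda=1$. In particular, the curve then meets that hyperplane transversally. Along any end $F^\mu(x)=(\sigma/\lambda)(a-x)$, so
$$F(x(\sigma))=O(\sigma),\qquad F(\bar x)=0. \tag{2.4}$$

### 2.4. Complementarity problems.

Let $\mathbb B:=\{x\in\mathbb R^n\mid l\le x\le u\}$, where $-\infty\le l_i<u_i\le\infty$, and let $G$ be analytic on an open set $\Omega\supset\mathbb B$. The problem MCP$(G,\mathbb B)$ asks for $z\in\mathbb B$ with $G(z)^T(x-z)\ge0$ for all $x\in\mathbb B$. Its solution set is denoted by $S$. Following [1, 2], take
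$$F_i^\mu(x):=\phi_\mu\big(x_i-l_i,\,-\phi_\mu(u_i-x_i,-G_i(x))\big), \tag{2.5}$$
where $\phi_\mu(\infty,B)$ is read as $B$. This has the form (2.2), and $S=F^{-1}(\{0\})$. The $i$th component of a piece is $G_i$, $x_i-l_i$, or $u_i-x_i$.

Call $a$ *admissible* if $a\in\operatorname{int}\mathbb B$ and $\alpha^2<8(u_i-a_i)(u_i-l_i)$ whenever both $l_i$ and $u_i$ are finite. This is an open condition, and it implies condition (4.1) of [2].

**PROPOSITION 2.3** [2, Theorem 4.1]. *If $a$ is admissible, then every zero $(\lambda,x)$ of $\rho_a$ has $x\in\operatorname{int}\mathbb B$.*

The statement in [2] concerns points of $\gamma_a$, but its proof uses only the equation $\rho_a=0$.

### 2.5. Subanalytic sets.

Here *definable* means globally subanalytic [5]. Definable maps include semialgebraic maps and restrictions of analytic maps to compact cubes, and they are closed under composition. Any finite collection of definable sets admits a compatible finite cylindrical decomposition into analytic cells. Puiseux's theorem with parameters will be used in the following form.

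**PROPOSITION 2.4** [14]. *Let $C\subset\mathbb R^n$ be an open cell, and let $f$ be bounded, analytic, and definable on a cell $\{(a,\sigma)\mid a\in C,\ 0<\sigma<\beta(a)\}$. Then there is a positive integer $c$ such that, for all $\hat a\in C$ outside a null set, the function $f(a,\tau^c)$, $\tau>0$, extends analytically to a neighborhood of $(\hat a,0)$.*

## 3. The cycle number.

This section first places almost every end in an $n$-parameter family. The parameter $a$ of the family is then exchanged for the starting point of a smooth homotopy, and the exchange is shown to preserve the cycle number.

### 3.1. Families of ends.

**DEFINITION 3.1.** *A* family *consists of an open ball $U\subset\mathbb R^n$, a positive integer $c$, and an analytic map $X:(-\delta,\delta)\times U\to\Omega$ with the following properties.*

1. *For each $a\in U$, $X(\sigma^{1/c},a)$ is an end at $a$ with cycle number $c$, and $H(\tau^c,X(\tau,a))=a$ for $0<\tau<\delta$.*
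2. *For each $j$, either $g_j(X(\tau,a))/\tau^c$ extends analytically across $\tau=0$, or it tends as $\tau\downarrow0$ to an infinite limit independent of $a$. The limit is denoted by $\xi_j(a)$, and in the first case $j$ is called* finite.
3. *The map $\bar x(a):=X(0,a)$ is a submersion onto a manifold $Z$, of dimension $m$ say. There is an analytic chart $h=(h',h'')$, with values in $\mathbb R^m\times\mathbb R^{n-m}$ and domain containing the image of $X$, in which $Z$ is an open subset of $\{h''=0\}$.*

**LEMMA 3.2.** *There are countably many families such that the following holds for almost every $a$. Every end at $a$ belongs to one of the families. If $a\in\Omega$, then $\gamma_a$ is a smooth curve homeomorphic to $[0,\infty)$, and if it reaches $\bar x$, then a terminal segment of it is an end with limit $\bar x$.*

*Proof.* Cover $\Omega$ by the interiors of countably many compact cubes $Q\subset\Omega$. For each $Q$, the set
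$$\Gamma:=\{(H(\sigma,x),\sigma,x)\mid 0<\sigma<1,\ x\in\operatorname{int}Q\}$$
is definable and has dimension $n+1$. Take a cell decomposition of $(a,\sigma,x)$-space compatible with $\Gamma$ and $\{\sigma=0\}$. Almost every $a$ lies in an open cell $C\subset\mathbb R^n$. The cell $\{a\in C,\ 0<\sigma<\beta(a)\}$ directly above $C\times\{0\}$ has dimension $n+1$. Hence the part of $\Gamma$ over it consists of finitely many disjoint graphs of bounded analytic definable maps. An end at $a\in C$ with limit in $\operatorname{int}Q$ lies in one of these graphs, by connectedness. Proposition 2.4 represents the graphs near $\sigma=0$, off a null set of $a$, by countably many analytic maps $X=\sum_kX^k(a)\tau^k$ with $\sigma=\tau^c$.

Let $\nu$ be the greatest common divisor of $c$ and the indices $k$ with $X^k\not\equiv0$. Using $\tau^\nu$ as the new variable makes $\nu=1$. Property 1 then holds off the zero sets of finitely many nonzero coefficients. Property 2 holds locally off the zero sets of the leading coefficients of the functions $g_j\circ X$. By the rank theorem, property 3 holds locally wherever $\nabla\bar x$ has its maximal rank. The discarded sets are closed and null, and what remains is covered by countably many balls on which all three properties hold.

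Finally, by Sard's theorem almost every $a$ is a regular value of $H$. Since $H(1,x)=x$, the set $\gamma_a$ is then a connected one-dimensional manifold with exactly one boundary point, so it is homeomorphic to $[0,\infty)$. If it reaches $\bar x\in\operatorname{int}Q$, it meets, and hence contains, one of the above graphs with limit $\bar x$. The part of that graph with $0<\sigma\le\beta(a)/2$ is closed in $\gamma_a$, connected, and noncompact. It is therefore a terminal segment. □

Letting $\tau\downarrow0$ in (2.3) and using Lemma 2.1 shows that every family satisfies
$$a=\bar x(a)+\Psi(\xi(a);\alpha), \tag{3.1}$$
where the last term is an analytic function of the finite $\xi_j(a)$.

### 3.2. Reduction to a smooth piece.

The first lemma finds a single piece that retains all $n$ parameters of a family.

**LEMMA 3.3.** *Given a family and $\hat a\in U$, there are a piece $P=(g_{j_1},\dots,g_{j_n})$ with all $j_i$ finite and a positive diagonal matrix $D$ such that, with $\xi^P:=(\xi_{j_1},\dots,\xi_{j_n})$, the matrix $\nabla\bar x(\hat a)+D\nabla\xi^P(\hat a)$ is nonsingular.*

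*Proof.* Let $K_i$ be the set of finite indices occurring in $\Psi_i$. It is nonempty by Lemma 2.1. Differentiating (3.1) at $\hat a$ expresses the $i$th row of the identity matrix as
$$\nabla\bar x_i+\sum_{j\in K_i}\theta_{ij}\nabla\xi_j$$
for some scalars $\theta_{ij}$. Expand the determinant multilinearly in the rows. Some term is nonzero, so there are a set $J$ and indices $j_i\in K_i$, $i\in J$, for which the rows $\nabla\xi_{j_i}$ $(i\in J)$ and $\nabla\bar x_i$ $(i\notin J)$ are independent. For $i\notin J$ choose any $j_i\in K_i$. Then $\det(\nabla\bar x+D\nabla\xi^P)$ is a polynomial in the diagonal entries of $D$ in which $\prod_{i\in J}D_{ii}$ has a nonzero coefficient. It is therefore nonzero for some positive $D$. □

The second lemma shows that no change of parameter can lower the cycle number.

**LEMMA 3.4.** *Given a family, let $b(\tau,a)$ be analytic near $(0,\hat a)$ with $\nabla_ab(0,\hat a)$ nonsingular. Let $A(\tau,\cdot)$ be the local inverse of $b(\tau,\cdot)$, and put*
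$$Y(\tau,b):=X(\tau,A(\tau,b)).$$
*If $\nu$ divides $c$ and the Taylor series of $Y$ involves $\tau$ only through $\tau^\nu$, then $\nu=1$.*

*Proof.* For $\tau>0$, property 1 gives
$$A(\tau,b)=H(\tau^c,Y(\tau,b)).$$
Fix $b$. Each $g_j(Y)/\tau^c$ is a Laurent series in $t=\tau^\nu$. By (2.3) and Lemma 2.1, so is $A(\tau,b)$. Since this holds for every $b$ and $A$ is analytic, $A(\tau,b)=\tilde A(\tau^\nu,b)$ with $\tilde A$ analytic and $\nabla_b\tilde A$ nonsingular. Inverting $\tilde A$ shows that $b(\tau,a)$ is a series in $\tau^\nu$. Hence so is $X(\tau,a)=Y(\tau,b(\tau,a))$. The end at $\hat a$ then has cycle number at most $c/\nu$, so $\nu=1$. □

**THEOREM 3.5.** *For almost every $a$, the following holds for each end at $a$, and in particular for $\gamma_a$ whenever it reaches a solution. If the end has limit $\bar x$ and cycle number $c$, then there are a piece $P$ with $P(\bar x)=0$, a positive diagonal matrix $D$, and a nonempty open set of points $b$ for which the smooth homotopy*
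$$\lambda DP(x)+(1-\lambda)(x-b) \tag{3.2}$$
*has an end with cycle number $c$.*

*Proof.* By Lemma 3.2, assume that the end is the member $\hat a$ of a family. Take $P$ and $D$ from Lemma 3.3. Since the indices of $P$ are finite, $P(\bar x)=0$, and
$$b(\tau,a):=X(\tau,a)+(1-\tau^c)\,\frac{DP(X(\tau,a))}{\tau^c}$$
is analytic. Also $b(0,a)=\bar x(a)+D\xi^P(a)$, so Lemma 3.4 applies. By construction,
$$(1-\tau^c)DP(Y(\tau,b))+\tau^c\big(Y(\tau,b)-b\big)=0. \tag{3.3}$$
Thus $Y(\sigma^{1/c},b)$ is an end of (3.2). By Lemma 3.4, for each divisor $\nu>1$ of $c$ there is an index $k$, not divisible by $\nu$, such that the coefficient of $\tau^k$ in $Y$ is not identically zero in $b$. On the nonempty open set where none of these finitely many coefficients vanishes, the cycle number is $c$. □

**COROLLARY 3.6.** *Suppose that the functions $g_j$ occurring in $F_i$ are polynomials of degree at most $d_i$, where $d_i\ge1$. Then for almost every $a$, every end at $a$ has cycle number*
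$$c\le d_1d_2\cdots d_n .$$
*In particular, $c=1$ if $g$ is affine.*

*Proof.* By analytic continuation, (3.3) holds for small complex $\tau$. Fix $b$ in the open set just constructed. The $c$ series $Y(\omega\tau,b)$ with $\omega^c=1$ are distinct, so their values are distinct for small $\tau>0$. These values are complex zeros of the single polynomial system (3.2) with $1-\lambda=\tau^c$. Differentiating (3.3) in $b$ shows that the Jacobian matrix of this system at each of them, multiplied by $\nabla_bY$, equals $\tau^cI$. The zeros are therefore nonsingular. By Bézout's theorem [15], the system has at most $d_1\cdots d_n$ isolated complex zeros. □

### 3.3. Cycle number one.

A zero $\bar x$ of $F$ is said to satisfy the *piecewise error bound* if, for each piece $P$ with $P(\bar x)=0$, there is a constant $C$ such that
$$\operatorname{dist}\big(x,P^{-1}(\{0\})\big)\le C\big(\|P(x)\|+\|F(x)\|\big)\quad\text{for } x \text{ near }\bar x. \tag{3.4}$$
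For nonlinear complementarity problems, (3.4) follows from the condition of the same name in [8], which bounds the distance to the smaller set $\{P=0,\ x\ge0,\ G\ge0\}$. It also holds whenever $\|x-\bar x\|\le C\|F(x)\|$ near $\bar x$, and hence at every strongly regular solution.

**LEMMA 3.7.** *If a family satisfies $\operatorname{dist}(X(\tau,a),Z)=O(\tau^c)$ as $\tau\downarrow0$ for each $a$ in a set that is not null, then $c=1$.*

*Proof.* For $k<c$, the coefficient of $\tau^k$ in $h''(X(\tau,a))$ vanishes on a set that is not null, and hence identically. Thus
$$b=(b',b''):=\big(h'(X),\ h''(X)/\tau^c\big)$$
is analytic. If $j$ is finite, then $g_j$ vanishes on $Z$. Consequently, with $b$ evaluated at $(0,a)$,
$$\bar x(a)=h^{-1}(b',0),\qquad \xi_j(a)=\nabla(g_j\circ h^{-1})(b',0)\begin{pmatrix}0\\ b''\end{pmatrix}.$$
By (3.1), $a$ is an analytic function of $b(0,a)$, so $\nabla_ab(0,a)$ is nonsingular. Lemma 3.4 now applies with $Y(\tau,b)=h^{-1}(b',\tau^cb'')$ and $\nu=c$. □

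**THEOREM 3.8.** *For almost every $a$, an end $x(\sigma)$ at $a$ with limit $\bar x$ has cycle number one if either*

1. *$\|x(\sigma)-\bar x\|=O(\sigma)$, or*
2. *$\bar x$ satisfies the piecewise error bound.*

*Proof.* By Lemma 3.7, in a family with $c>1$ the first condition holds only for a null set of $a$. There are countably many families, which proves the first case.

For the second case, consider a family and a point $\hat a\in U$ such that $\hat x:=\bar x(\hat a)$ satisfies (3.4). Take $P$ from Lemma 3.3. The fiber $W:=\{a\in U\mid\bar x(a)=\hat x\}$ is a manifold of dimension $n-m$ with tangent space $\ker\nabla\bar x$. By Lemma 3.3, the restriction of $\xi^P$ to $W$ is an immersion at $\hat a$.

Let $x(\sigma)$ be the member of the family at some $a\in W$. Both $P(x(\sigma))$ and $F(x(\sigma))$ are $O(\sigma)$, so (3.4) provides zeros $z(\sigma)$ of $P$ with $x(\sigma)-z(\sigma)=O(\sigma)$. Therefore
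$$P(x(\sigma))=\nabla P(\hat x)\big(x(\sigma)-z(\sigma)\big)+o(\sigma).$$
Dividing by $\sigma$ shows that $\xi^P(a)$ lies in the range of $\nabla P(\hat x)$. This holds for all $a\in W$, so $\operatorname{rank}\nabla P(\hat x)\ge n-m$.

Choose $n-m$ components of $P$ with independent gradients at $\hat x$. Near $\hat x$ they define a manifold of dimension $m$. Since $P$ vanishes on $Z$, this manifold coincides with $Z$ near $\hat x$. Hence $\operatorname{dist}(x,Z)\le C\|P(x)\|$ near $\hat x$. As $P(X)=O(\tau^c)$, the hypothesis of Lemma 3.7 holds for all $a$ near $\hat a$. □

The first condition is clearly also necessary. Thus, with probability one, a zero curve that meets $\lambda=1$ transversally is analytic there.

### 3.4. The end game.

Every point $(\lambda,x)$ with $\lambda<1$ is an exact zero of $\rho_{a}$ for $a=H(\sigma,x)$. A predictor error can therefore be absorbed by changing $a$, a device used for restarts in HOMPACK [18]. The method in Figure 3.1 combines it with extrapolation in a root of the path parameter, as in [12, 17].

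**FIG. 3.1.** *Corrector-free end game*

> **Step 1** [Initialization] Select a positive integer $r$, a number $\sigma_0\in(0,1/4)$, and a point $x^0$. Set $k=0$.
>
> **Step 2** [Parameter reduction] Set $\sigma_{k+1}=2^k\sigma_k^2/\sqrt{\sigma_0}$.
>
> **Step 3** [Prediction] Define $y(t)$ near $t_k=\sigma_k^{1/r}$ by $H(t^r,y(t))=H(\sigma_k,x^k)$ and $y(t_k)=x^k$. Let $x^{k+1}$ be the value at $\sigma_{k+1}^{1/r}$ of the Taylor polynomial of $y$ of degree $2r-1$ about $t_k$. Increase $k$ by one and go to Step 2.

By implicit differentiation, Step 3 requires one factorization of $\nabla_x\rho_a$ and $2r-1$ solves. For $r=1$ it is the single linear system
$$\big(\sigma I+\lambda\nabla F^\mu(x^k)\big)(x^{k+1}-x^k)=-\Big(1-\frac{\sigma_{k+1}}{\sigma}\Big)\big(F^\mu(x^k)-\lambda\mu\,\partial_\mu F^\mu(x^k)\big), \tag{3.5}$$
with $\sigma=\sigma_k$. Step 2 gives
$$\sigma_k=2^{-k-1}\sqrt{\sigma_0}\,\big(2\sqrt{\sigma_0}\big)^{2^k}.$$

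**THEOREM 3.9.** *For almost every $a$, the following holds. Let $x(\sigma)$ be an end at $a$, let $r$ be a multiple of its cycle number, and let $\eta>0$. There is a $\kappa>0$ such that if $\sigma_0$ is sufficiently small and $\|x^0-x(\sigma_0)\|\le\kappa\sigma_0$, then the method of Figure 3.1 is well defined and converges to a zero $x^*$ of $F$, with*
$$\|F(x^k)\|=O(\sigma_k),\qquad\|x^k-x^*\|=O(\sigma_k^{1/r}).$$
*In particular, the convergence is R-quadratic. Moreover, each $(1-\sigma_k,x^k)$ is a zero of $\rho_{a^k}$ for some $a^k$ with $\|a^k-a\|\le\eta$.*

*Proof.* Place the end in a family, and write $x(\sigma,a'):=X(\sigma^{1/c},a')$. Reduce $\eta$ so that $U$ contains the closed ball of radius $2\eta$ about $a$. Differentiating $H(\sigma,x(\sigma,a'))=a'$ gives $\nabla_xH\,\nabla_{a'}x=I$. Hence $\nabla_xH$ is nonsingular on the family, and the set $x(\sigma,U)$ is open. Since $\Psi$ is Lipschitz continuous, $\|\nabla_xH\|\le L/\sigma$ on a compact neighborhood of the points under consideration.

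The proof rests on the following claim. If $\sigma$ is small, $\|a'-a\|\le\eta$, and $\|z-x(\sigma,a')\|\le\eta\sigma/L$, then
$$z=x(\sigma,a'')\quad\text{for some } a''\text{ with}\quad\|a''-a'\|\le\frac L\sigma\,\|z-x(\sigma,a')\|. \tag{3.6}$$
Indeed, $H(\sigma,\cdot)$ maps the segment from $x(\sigma,a')$ to $z$ into $U$. The points $w$ of the segment satisfying $w=x(\sigma,H(\sigma,w))$ form a nonempty closed set. They are exactly the points of the segment in $x(\sigma,U)$, so this set is also relatively open. It therefore contains $z$, and $a'':=H(\sigma,z)$ satisfies (3.6).

Take $\kappa:=\eta/(2L)$. Then $x^0=x(\sigma_0,a^0)$ with $\|a^0-a\|\le\eta/2$. Suppose that $x^k=x(\sigma_k,a^k)$ with $\|a^k-a\|\le\eta$. The function in Step 3 is $y(t)=X(t^{r/c},a^k)$, whose derivatives up to order $2r$ are bounded independently of $k$ and $\sigma_0$. By Taylor's theorem there is a constant $M$ with
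$$\|x^{k+1}-x(\sigma_{k+1},a^k)\|\le M\sigma_k^2=M2^{-k}\sqrt{\sigma_0}\,\sigma_{k+1}.$$
If $2LM\sqrt{\sigma_0}\le\eta/2$, then (3.6) gives $x^{k+1}=x(\sigma_{k+1},a^{k+1})$ with
$$\|a^{k+1}-a^k\|\le LM2^{-k}\sqrt{\sigma_0}.$$
These increments sum to at most $\eta/2$, which completes the induction.

Finally, $\|x^{k+1}-x^k\|=O(\sigma_k^{1/r})$ and $\sigma_{k+1}\le\sigma_k/2$, so the iterates converge at the stated rate. The estimate (2.4) is uniform in $a^k$ and gives $F(x^k)=O(\sigma_k)$. □

## 4. Mixed complementarity problems.

In this section $F^\mu$ is given by (2.5). The *ordinary error bound* holds at $\bar x\in S$ if $\operatorname{dist}(x,S)\le C\|F(x)\|$ for $x$ near $\bar x$.

### 4.1. Monotone problems.

Put $\Theta(x):=x+G(x)$. The next lemma is a smoothed analogue of an inequality used in projection and contraction methods [9].

**LEMMA 4.1.** *Let $G$ be monotone on $\mathbb B$, let $a$ be admissible, and let $x=x(\sigma)$ be an end at $a$. For each $z\in S$ there is a constant $C$ such that, for small $\sigma$,*
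$$(a-x)^T\big(\Theta(x)-\Theta(z)\big)\ge-C\sigma .$$

*Proof.* Let $s:=F^\mu(x)=(\sigma/\lambda)(a-x)$, $y:=G(x)$, and $w:=G(z)$. It suffices to show that
$$(x_i-s_i-z_i)(y_i-s_i-w_i)\le O(\sigma^2)\quad\text{for each } i. \tag{4.1}$$
Indeed, $x\in\mathbb B$ by Proposition 2.3, so $(x-z)^T(y-w)\ge0$. Summing (4.1) then gives $s^T(x-z+y-w)\ge-O(\sigma^2)$, which is the assertion.

Drop the index $i$. If neither bound is finite, then $y=s$ and $w=0$. If only $l$ is finite, (2.1) shows that $p:=x-l-s$ and $q:=y-s$ are positive with $pq=O(\sigma^2)$. The product in (4.1) is then $pq-pw-(z-l)q\le pq$. The case in which only $u$ is finite is symmetric.

Now let both bounds be finite. Put $\zeta:=-\phi_\mu(u-x,-y)$, $\hat x:=x-s$, and
$$p:=\hat x-l,\qquad q:=\zeta-s,\qquad p':=u-x+\zeta,\qquad q':=\zeta-y .$$
By (2.1) these four numbers are positive, $2pq=s^2+\mu^2$, and $2p'q'=\zeta^2+\mu^2$. Also $u-\hat x=p'-q$. The product in (4.1) equals
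$$(\hat x-z)(q-q')+(z-\hat x)w. \tag{4.2}$$
Since $z$ is a solution, the second term is at most $|w|\operatorname{dist}(\hat x,[l,u])$.

If $p\ge(u-l)/2$, then $q=O(\sigma^2)$, so $\zeta=O(\sigma)$ and $p'q'=O(\sigma^2)$. Thus (4.2) is at most $pq+p'q'+|w|q=O(\sigma^2)$.

If $p<(u-l)/2$, then $\hat x\in[l,u]$ and the second term is nonpositive. When $q\ge q'$, the first term is at most $pq$. When $q<q'$, the inequality $p'>q+(u-l)/2$ gives
$$2q^2+(u-l)q'\le2p'q'=(q+s)^2+\mu^2\le2q^2+2s^2+\mu^2 .$$
The first term is then at most $(u-l)q'\le2s^2+\mu^2$. □

**THEOREM 4.2.** *Let $G$ be monotone on $\mathbb B$. For almost every admissible $a$, each end at $a$ whose limit satisfies the ordinary error bound has cycle number one.*

*Proof.* Consider a family containing such an end. The set of admissible $a\in U$ for which the error bound holds at $\bar x(a)$ is open and nonempty. Fix any $a$ in it, and let $x=x(\sigma)$ be the corresponding end, with limit $\bar x$. By Lemma 3.7, it suffices to show that $\operatorname{dist}(x,Z)=O(\sigma)$.

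Let $W$ be the set of admissible $a'\in U$ with $\bar x(a')=\bar x$, a manifold of dimension $n-m$. Letting $\sigma\downarrow0$ in Lemma 4.1 at $a'$ gives
$$(a'-\bar x)^T\big(\Theta(z)-\Theta(\bar x)\big)\le0\qquad(a'\in W,\ z\in S). \tag{4.3}$$
Let $T$ be the tangent space of $Z$ at $\bar x$, and let $E:=(\nabla\Theta(\bar x)T)^\perp$. Monotonicity makes $\nabla\Theta(\bar x)$ positive definite, so $\dim E=n-m$. Since $Z\subset S$, (4.3) implies $W\subset\bar x+E$. The dimensions agree, so $W$ is open in $\bar x+E$.

Put $\Delta:=\Theta(x)-\Theta(\bar x)$. By (2.4) and the error bound, $x$ is within $O(\sigma)$ of $S$. Hence (4.3) gives $(a'-\bar x)^T\Delta\le O(\sigma)$. Lemma 4.1 with $z=\bar x$, together with monotonicity, gives
$$(a-\bar x)^T\Delta\ge(x-\bar x)^T\Delta-O(\sigma)\ge\|x-\bar x\|^2-O(\sigma).$$
Subtracting,
$$(a'-a)^T\Delta+\|x-\bar x\|^2\le O(\sigma)\qquad(a'\in W).$$
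The choice $a'=a$ yields $\|x-\bar x\|^2=O(\sigma)$, so $\Delta=\nabla\Theta(\bar x)(x-\bar x)+O(\sigma)$. Letting $a'-a$ run through small positive and negative multiples of a basis of $E$ shows that the projection of $\Delta$ onto $E$ is $O(\sigma)$. Thus $\operatorname{dist}(x-\bar x,T)=O(\sigma)$, and
$$\operatorname{dist}(x,Z)\le\operatorname{dist}(x-\bar x,T)+O(\|x-\bar x\|^2)=O(\sigma).\qquad\square$$

### 4.2. Global convergence and feasibility.

The preceding results combine as follows.

**COROLLARY 4.3.** *Let $G$ be analytic on an open set containing $\mathbb B$. For almost every admissible $a$, if $\gamma_a$ is bounded, as it is whenever all bounds are finite, then it converges to a point $(1,\bar x)$ with $\bar x\in S$ and has a cycle number $c$. Furthermore:*

1. *If $G$ is polynomial, then $c\le\prod_i\max(1,\deg G_i)$.*
2. *$c=1$ if $G$ is affine, or if $\bar x$ satisfies the piecewise error bound, or if $G$ is monotone on $\mathbb B$ and $\bar x$ satisfies the ordinary error bound.*
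3. *The end game with $r=c$, started as in Theorem 3.9 with $\eta$ sufficiently small, converges R-quadratically to a solution, and all its iterates lie in $\operatorname{int}\mathbb B$.*

*Proof.* By Lemma 3.2 and Proposition 2.3, $\gamma_a$ is a closed noncompact subset of $[0,1)\times\mathbb B$. If bounded, it reaches a point of $\mathbb B$ and so terminates in an end. Statements 1 and 2 follow from Corollary 3.6 and Theorems 3.8 and 4.2. For statement 3, choose $\eta$ so small that all points within $\eta$ of $a$ are admissible, and apply Proposition 2.3 to each $a^k$. □

In the cases of statement 2, the end game is simply (3.5). It needs no projection, line search, or identification of active constraints.

## 5. Examples.

For a variable with bounds $[0,\infty)$ and $0<\lambda<1$, put $p_i:=x_i-F_i^\mu(x)$. By (2.1), the $i$th equation of $\rho_a=0$ is equivalent to
$$p_i>0,\qquad x_i=\lambda p_i+\sigma a_i,\qquad G_i(x)=\sigma\lambda a_i-\sigma\Big(1-\frac\sigma2\Big)p_i+\frac{\sigma^2(a_i^2+\alpha^2)}{2p_i}. \tag{5.1}$$

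**EXAMPLE 5.1** (the null set cannot be omitted). Let $n\ge2$, let $x_1$ be free and $x_2,\dots,x_n\ge0$, and take
$$G_1=x_1,\qquad G_2=4x_1-x_2,\qquad G_i=6x_1-x_{i-1}-x_i\quad(i\ge3).$$
Choose $\alpha=1$ and $a=e$. The first equation gives $x_1=\sigma$. For $i\ge2$ write $p_i=\sigma\pi_i$ and $\delta_i:=1-\lambda\pi_i$, and put $\delta_1:=0$. Then $x_i=\sigma(2-\delta_i)$, and (5.1) becomes
$$\theta\pi_i^2-\beta_i\pi_i+1=0,\qquad\theta:=1-2\sigma+\tfrac12\sigma^2,\qquad\beta_i:=2+\sigma+\delta_{i-1}.$$
For $0<\sigma\le1$, one has $\theta<1$. Induction on $i$ shows that $\beta_i>2$ and that
$$\pi_i=\frac{2}{\beta_i+\sqrt{\beta_i^2-4\theta}}$$
is a simple root in $(0,1)$. The resulting curve starts at $x=e$. Since the system is triangular and the roots are simple, this curve is $\gamma_a$. As $\sigma\downarrow0$, $\delta_2\sim\sqrt{3\sigma}$ and $\delta_i\sim\sqrt{\delta_{i-1}}$ for $i\ge3$. Hence
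$$x_n=2\sigma-(1+o(1))\,\sigma\,(3\sigma)^{1/2^{n-1}} .$$
The cycle number is a multiple of $2^{n-1}$, although $G$ is linear and $x=O(\sigma)$.

**EXAMPLE 5.2** (the Bézout bound is attained). Let $d_1\ge2$ and $d_2,\dots,d_n\ge1$. On $\mathbb B=\mathbb R^n_+$, take
$$G_1=x_1^{d_1},\qquad G_i=x_i^{d_i}-x_{i-1}\quad(i\ge2),$$
and let $a>0$. In the last equation of (5.1), the left side increases with $p_i$, while the right side decreases from $+\infty$ to $-\infty$. There is thus exactly one zero for each $\lambda$, and these zeros form $\gamma_a$.

By (5.1), either $p_i<\sigma$ or $G_i\le O(\sigma)$. Induction on $i$ gives $x_i\to0$ and $p_i\to0$, so $G_i\ge\sigma a_i/2$ for small $\sigma$. It follows that
$$x_n>\dots>x_1\ge(\sigma a_1/2)^{1/2}.$$
Thus $p_i/\sigma\to\infty$ and $G_i\sim\sigma a_i$. Therefore $x_1^{d_1}\sim a_1\sigma$ and $x_i^{d_i}\sim x_{i-1}$, so
$$x_n\sim(a_1\sigma)^{1/(d_1\cdots d_n)}.$$
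Equality holds in Corollary 3.6 for almost every $a>0$.

**EXAMPLE 5.3** (monotonicity cannot be omitted from Theorem 4.2). Let $x_1\ge0$, let $x_2$ be free, and take $G_1=G_2=x_2^2-x_1$. Then $S$ is the parabola $x_1=x_2^2$, and $\operatorname{dist}(x,S)\le|F_2(x)|$ everywhere. Consider the open set of admissible $a$ with
$$a_1>0,\qquad a_2>a_1+\tfrac14,\qquad a_2^2>a_1+\alpha .$$
With $\epsilon:=\sigma/\lambda$, the zeros with $\lambda>0$ satisfy
$$x_1>0,\qquad x_2^2-x_1=\epsilon(a_2-x_2),\qquad\phi_{\alpha\lambda}(x_1/\epsilon,\,a_2-x_2)=a_1-x_1 .$$
The value $x_2=0$ would give $x_1<0$. The value $x_2=a_2$ would give $-\alpha\le a_1-a_2^2$. Both are impossible. Since $G_2(a)>0$, the curve $\gamma_a$ enters the strip $0<x_2<a_2$ and stays there. In the strip $0<x_1<x_2^2$, so $\gamma_a$ is bounded.

For almost every such $a$, it therefore terminates in an end with some limit $(t^2,t)$. If $x_1/\epsilon\to\infty$, the last equation gives $a_2-a_1=t-t^2\le\frac14$, which is false. Hence $x_1/\epsilon$ has a finite limit $\xi\ge0$. Then $t=0$ and $x_2^2\sim(\xi+a_2)\sigma$, so the cycle number is even.

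## 6. Conclusions.

The random starting point of a probability-one homotopy is introduced to keep the zero curve regular for $\lambda<1$. This paper showed that, for analytic data and the smoother of [2], it also removes all ramification caused by the smoother at $\lambda=1$. What remains is the ramification of a smooth piece. With probability one there is none for linear problems or under a piecewise error bound, however degenerate the solution reached. In those cases one linear system per step gives local R-quadratic convergence.

The results do not address unbounded zero curves, and the proofs use analyticity in an essential way. The end game analysis is asymptotic, with constants that depend on the starting point, and it assumes that a multiple of $c$ is known. No computational tests are reported.
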